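\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\decprob}[3]{%
  \begin{center}\begin{minipage}{0.9\linewidth}%
  \textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
  \end{minipage}\end{center}}
\newcommand{\scd}{\textsc{Set Cover with Demands}\xspace}
\newcommand{\scc}{\textsc{Set Cover with Capacities}\xspace}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}

\title{Finding Small Set Covers with Demands or Capacities\\ Reduces to Counting Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

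\begin{document}
\maketitle

\begin{abstract}
\scc asks for $k$ sets that cover no element more often than its capacity
allows. If each set has at most $s$ elements and each element occurs in at most
$o$ sets, then an algorithm of Boehmer, Bredereck, Knop, and Luo takes
$\cO^*((so)^k)$ time. We give a deterministic exponential-space algorithm for
arbitrary capacities that takes
$\cO^*\big((8\max\{(so)^{0.791},\,o\sqrt{s}\})^k\big)$ time, which divides the
base by $\Omega(s^{0.209})$. The algorithm is a reduction to counting cliques in
graphs or uniform hypergraphs. We extend it to the complementary problem with
demands, to multiplicities, and to prices. We also show that a smaller exponent
in the first term would carry over to clique detection, and that a bound with an
exponent of $o$ below one would speed up satisfiability for clauses of unbounded
width. Finally, we apply the algorithm to bribery in group identification.
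\end{abstract}

\noindent This paper is about the running time needed for a covering problem
studied by \citet{BBKL21}:
\decprob{Set Cover with Demands}{Subsets $\cF=\{F_1,\dots,F_m\}$ of a universe
$U=[n]$, a nonnegative integer demand $d_i$ for every $i\in U$, and a positive
integer $k$.}{Can one select exactly $k$ sets from $\cF$ so that every $i\in U$
lies in $d_i$ or more of them?}

We first fix our conventions. Sets are distinguished and ordered by their
indices, so two of them may have the same elements. We write $s_{\min}$ and
$s_{\max}$ for the smallest and largest size of a set, and $o_{\min}$ and
$o_{\max}$ for the smallest and largest number of sets in which an element
occurs. We abbreviate $s=\max\{s_{\max},1\}$ and $o=\max\{o_{\max},1\}$. The
notation $\cO^*$ hides factors polynomial in $k$ and the input length, and
$\omega$ is the exponent of matrix multiplication in characteristic zero.

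An element lies in at least $d_i$ of $k$ selected sets exactly if it lies in at
most $k-d_i$ of their complements. As in \cite{BBKL21}, we therefore work with
the following problem.
\decprob{Set Cover with Capacities}{Subsets $\cF=\{F_1,\dots,F_m\}$ of a
universe $U=[n]$, a nonnegative integer capacity $c_i$ for every $i\in U$, and a
positive integer $k$.}{Can one select exactly $k$ sets from $\cF$ so that every
$i\in U$ lies in $c_i$ or fewer of them?}

The main theorem of \citet{BBKL21} solves this problem in $\cO^*((so)^k)$ time
by branching. Up to a constant in the base, the same bound follows by shrinking
the instance to $\cO(kso)$ sets, as \citet{Kra13} did for sparse packing
programs, and trying all selections. To our knowledge, smaller exponents have
only been available for restricted capacities. If all capacities are one, then
the clique algorithm of \citet{NP85} can be run on the shrunk instance and gives
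a base of about $(so)^{\omega/3}$. If they are at most a constant $c$, then the
recent hyperclique algorithms of \citet{Fis26} and \citet{ALPPW26} give
$(so)^{1-\varepsilon}$, where $\varepsilon$ depends on $c$. Closest to our work,
\citet{FKRS26} combine inclusion--exclusion with clique counting to find
independent sets in sparse hypergraphs. For constant $k$ and capacities at most
$c$, their bound gives the base $(so)^{\omega/3}+s^{2/3}o^{(c+1)/3}$. Our bound
has a smaller second term already for $c=2$, and it does not depend on the
capacities.

\begin{theorem}\label{th:main}
Fix $\gamma$ with $\omega/3<\gamma\le 0.8$, and let
\[
 \beta(s,o)=\max\big\{(so)^{\gamma},\ o\sqrt{s}\big\}\le s^{\gamma}o .
\]
Then \scc is solvable deterministically in
$\cO^*\big((8\beta(s,o))^k\big)$ time.
\end{theorem}

Since $\omega<2.372$ \cite{ADVXXZ25}, we may take $\gamma=0.791$. The bound
$\omega\le 9/4$ of a recent preprint \cite{Ope26} allows $\gamma=0.751$. The gain
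is asymptotic: for $\gamma=0.791$, the new base is below $so$ once $s>64$ and
$so\ge 21000$. Unlike branching, our algorithm uses exponential space. Moreover,
algorithms designed for small $s$ can be faster in their range. These include
those of \citet{GLP15} for uniform capacities and of \citet{KPSZ26} for fixed
$s$ and unit capacities, the latter assuming the recently reported
subexponential algorithms for satisfiability.

We derive Theorem~\ref{th:main} from a reduction that accepts any algorithm for
counting cliques of a fixed size. A \emph{$g$-clique} in an $h$-uniform
hypergraph is a set of $g$ vertices all of whose $h$-subsets are edges. For
integers $2\le h<g$ and a real $\gamma\in[h/g,1]$, call $(h,g,\gamma)$
\emph{achievable} if the $g$-cliques of an $h$-uniform hypergraph on $N$ vertices
can be counted in $\cO(N^{\gamma g})$ time.

\begin{theorem}\label{th:general}
Fix an achievable triple $(h,g,\gamma)$ and let
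$C=\e^{\gamma+1/4}\max\{g^\gamma,\e\}$. Then \scc is solvable in
\[
 \cO^*\Big(\big(C\cdot\max\{(so)^{\gamma},\ o\,s^{1/h}\}\big)^k\Big)
\]
time. If all capacities are smaller than $h$, then the term $o\,s^{1/h}$ can be
omitted. The algorithm is deterministic if the counting algorithm is.
\end{theorem}

The difficulty is that an edge can only test $h$ parts of a selection, while a
capacity may be exceeded by many parts together. We remove such selections from
the count by inclusion--exclusion over elements. Most terms cancel. In each
remaining term, every chosen element ties together at least $h+1$ previously
unconnected parts, and this makes the terms few. The cancellation is a variant
of the broken circuit theorem of \citet{Whi32}; see \citet{DT14} for an abstract
version. \citet{FKRS26} also prune an inclusion--exclusion sum by ordering the
constraints. Their remaining terms are matchings of hyperedges, whereas ours
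grow connected components one element at a time.

The proof uses four lemmas. The first is the known shrinking step, proved by the
exchange argument of \cite{BBKL21}.

\begin{lemma}\label{le:shrink}
In polynomial time, one can delete sets and elements to obtain an equivalent
instance with $m\le kso$.
\end{lemma}
\begin{proof}
Delete all elements of capacity zero and all sets containing them. If more than
$kso$ sets remain, keep only the first $kso$. Suppose that a solution uses a set
$F$ that was not kept. Each of its other $k-1$ sets equals or intersects at most
$1+s(o-1)\le so$ sets. Hence some kept set $F'$ is distinct and disjoint from all
of them. As all capacities are positive, replacing $F$ by $F'$ gives a solution.
Repeating this yields a solution of kept sets.
\end{proof}

A family $\cS\subseteq\cF$ \emph{overloads} an element $i$ if more than $c_i$ of
its sets contain $i$. A \emph{pair} $(\cS,X)$ consists of a family
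$\cS\subseteq\cF$ and a set $X$ of elements, each of which occurs in a set of
$\cS$. Its \emph{components} are the connected components of the graph on $\cS$
in which two sets are adjacent if they share an element of $X$. The \emph{root}
of a component is its first set. Let $X_{<i}=\{j\in X\mid j<i\}$. We call the
pair \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\cS$ overloads every element of $X$, and
\item[(A2)] no element $i\in U$ is overloaded by a union of at most $h$
components of $(\cS,X_{<i})$.
\end{enumerate}
Note that (A2) concerns all elements of $U$, and that $(\emptyset,\emptyset)$ is
admissible.

\begin{lemma}\label{le:cancel}
For every $\cS\subseteq\cF$,
\[
 \sum_{X:\ (\cS,X)\text{ admissible}}(-1)^{|X|}=
 \begin{cases}1&\text{if $\cS$ overloads no element,}\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Let $W$ be the set of elements overloaded by $\cS$. The right-hand side equals
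$\sum_{X\subseteq W}(-1)^{|X|}$, and (A1) says that $X\subseteq W$. It remains to
show that the sets $X\subseteq W$ violating (A2) contribute zero in total.

For such an $X$, let $i$ be the smallest element at which (A2) fails. A subfamily
of $\cS$ overloads $i$, so $i\in W$. Thus the symmetric difference
$X'=X\mathbin{\triangle}\{i\}$ is a subset of $W$. We have $X'_{<j}=X_{<j}$ for
all $j\le i$, so $i$ is also the smallest element at which (A2) fails for $X'$.
Therefore $X\mapsto X'$ is an involution on the violating sets, and it changes
the parity of $|X|$.
\end{proof}

The next lemma is the source of the term $o\,s^{1/h}$. Up to constants, this is
the cost of specifying a set that is not a root.

\begin{lemma}\label{le:count}
The number of admissible pairs with $a$ sets and $r$ components is at most
\[
 \binom{m}{r}\cdot \e^{a/4}\cdot\big(\e\,o\,s^{1/h}\big)^{a-r}.
\]
They can be listed within this bound times a polynomial.
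\end{lemma}
\begin{proof}
Let $(\cS,X)$ be such a pair, and put $y=a-r$ and $x=\lfloor y/h\rfloor$. We claim
that $|X|\le x$. Starting from the $a$ components of $(\cS,\emptyset)$, insert
the elements of $X$ in increasing order. For $i\in X$, the sets of $\cS$
containing $i$ meet at least $h+1$ components of $(\cS,X_{<i})$. Indeed, the
union of the components they meet overloads $i$ by (A1), so by (A2) there are
more than $h$ of them. Each insertion thus lowers the number of components by at
least $h$. The total decrease is $y$, which proves the claim.

We now encode the pair by a breadth-first search. Start a list with the $r$ roots
in their order and process it from left to right. For the $p$th set of the list,
scan its elements in increasing order. If its $q$th element $i$ belongs to $X$
and has not been discovered yet, then discover it and record $(p,q)$ in a set
$R_1$. Suppose that $i$ is the $u$th discovered element. Before continuing, scan
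the sets of $\cF$ containing $i$ in their order. If the $v$th of them belongs to
$\cS$ and is not listed yet, then append it and record $(u,v)$ in a set $R_2$.

The search lists all of $\cS$, because every component has a root. Hence it also
discovers all of $X$. It can be replayed from the roots, $R_1$, and $R_2$, so
these determine the pair. There are at most $\binom mr$ choices for the roots.
The set $R_1\subseteq[a]\times[s]$ has size at most $x$, so the number of choices
for it is at most
\[
 \sum_{j\le x}\binom{as}{j}\le(4s)^{x}\Big(1+\frac1{4s}\Big)^{as}
 \le(4s)^{y/h}\,\e^{a/4}.
\]
The set $R_2\subseteq[x]\times[o]$ has size $y$, which leaves at most
$(yo/h)^y/y!\le(\e\,o/h)^y$ choices (one choice if $y=0$). Multiplying these
bounds and using $4^{1/h}\le h$ gives the stated number.

To list the pairs, replay all encodings, discard those that do not yield an
admissible pair with $a$ sets and $r$ components, and remove duplicates by
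sorting.
\end{proof}

Two pairs $(\cS,X)$ and $(\cS',X')$ are \emph{separate} if
$\cS\cap\cS'=\emptyset$, no element of $X$ occurs in a set of $\cS'$, and no
element of $X'$ occurs in a set of $\cS$. This implies $X\cap X'=\emptyset$.
Unions of pairs are taken in both coordinates. The last lemma says that
admissibility can be tested on $h$ parts at a time.

\begin{lemma}\label{le:local}
Let $P_1,\dots,P_g$ be mutually separate pairs. Their union is admissible if and
only if the union of every $h$ of them is admissible. In this case, every $P_j$
is admissible as well.
\end{lemma}
\begin{proof}
Write $P_j=(\cS_j,X_j)$, and let $P_J=(\cS_J,X_J)$ be the union of the $P_j$ with
$j\in J\subseteq[g]$. For $j\in J$, every set of $\cS_J$ containing an element of
$X_j$ belongs to $\cS_j$. This has two consequences.

First, $P_J$ satisfies (A1) exactly if all $P_j$ with $j\in J$ do. Second, for
every $i\in U$, the components of $(\cS_J,(X_J)_{<i})$ are exactly the components
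of the pairs $(\cS_j,(X_j)_{<i})$ with $j\in J$. So a violation of (A2) in $P_J$
is also one in $P_{[g]}$. Conversely, a violation in $P_{[g]}$ involves at most
$h$ components and is thus a violation in some $P_J$ with $|J|=h$. Both
statements follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By Lemma~\ref{le:shrink}, we may assume $m\le kso$, where $s$ and $o$ keep their
original values. By Lemma~\ref{le:cancel}, the number of solutions of this
instance is
\begin{equation}\label{eq:sum}
 \sum_{(\cS,X)\text{ admissible},\ |\cS|=k}(-1)^{|X|}.
\end{equation}
We evaluate this sum by distributing the components of each pair evenly over $g$
parts.

For $r\in[k]$ and $j\in[g]$, let
$r_j=\lfloor jr/g\rfloor-\lfloor (j-1)r/g\rfloor$. Then $\sum_j r_j=r$ and
$r_j\le r/g+1$. A \emph{type} $\tau$ consists of a number $r\in[k]$, integers
$a_j\ge r_j$ with $a_1+\dots+a_g=k$, and bits $b_1,\dots,b_g$. There are
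polynomially many types. For each type, we define an $h$-uniform hypergraph
$H_\tau$ whose vertex set is the disjoint union of parts $V_1,\dots,V_g$. The
part $V_j$ consists of the admissible pairs $(\cS_j,X_j)$ with $a_j$ sets, $r_j$
components, and $|X_j|\equiv b_j\pmod 2$. A set of $h$ vertices from distinct
parts is an edge if
\begin{itemize}
\item they are mutually separate,
\item their union is admissible, and
\item for any two of them, $P\in V_j$ and $P'\in V_{j'}$ with $j<j'$, every root
of $P$ precedes every root of $P'$.
\end{itemize}
Algorithm~\ref{alg} adds up the numbers of $g$-cliques in these hypergraphs with
the appropriate signs.

\begin{algorithm}[tb]
\caption{SignedCliqueCount($U$, $\cF$, $c_1,\dots,c_n$, $k$)}\label{alg}
\begin{algorithmic}[1]
\Require An instance of \scc with $m\le kso$.
\State $T\gets 0$
\For{each type $\tau=(r,a_1,\dots,a_g,b_1,\dots,b_g)$}
 \State List $V_1,\dots,V_g$ using Lemma~\ref{le:count}
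 \State $Z\gets\max\big\{1,\binom m{r_1},\dots,\binom m{r_g}\big\}$
 \State Cut each $V_j$ into $\lceil |V_j|/Z\rceil$ blocks of size at most $Z$
 \For{each choice of blocks $B_1\subseteq V_1,\dots,B_g\subseteq V_g$}
  \State $Q\gets$ number of $g$-cliques of $H_\tau$ inside $B_1\cup\dots\cup B_g$\label{li:count}
  \State $T\gets T+(-1)^{b_1+\dots+b_g}\cdot Q$
 \EndFor
\EndFor
\State Accept if and only if $T>0$
\end{algorithmic}
\end{algorithm}

For correctness, consider an admissible pair $(\cS,X)$ with $k$ sets and $r$
components. Sort the components by their roots. Let $\cS_1$ be the union of the
first $r_1$ components, $\cS_2$ the union of the next $r_2$, and so on. Let $X_j$
consist of the elements of $X$ that occur in a set of $\cS_j$. All sets of $\cS$
containing a given element of $X$ lie in one component. Hence the pairs
$(\cS_j,X_j)$ are mutually separate and their union is $(\cS,X)$. They determine
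a unique type $\tau$, and by Lemma~\ref{le:local} they form a $g$-clique of
$H_\tau$.

Conversely, consider a $g$-clique of some $H_\tau$. As $h\ge2$, any two of its
vertices lie in a common edge. So the clique has one vertex in each part, and its
vertices are mutually separate and ordered by their roots. By
Lemma~\ref{le:local}, their union is an admissible pair. It has $k$ sets and $r$
components, and splitting it as above returns the clique and its type. We thus
have a bijection between the terms of \eqref{eq:sum} and the cliques of all
$H_\tau$. Under it, $|X|\equiv b_1+\dots+b_g\pmod 2$. Each clique is counted for
exactly one choice of blocks, so the final value of $T$ equals \eqref{eq:sum}.

For the running time, fix a type. Since
\[
 \binom m{r_j}\le\frac{(kso)^{r_j}}{r_j!}=(gso)^{r_j}\,\frac{(k/g)^{r_j}}{r_j!}
 \le(gso)^{r/g+1}\,\e^{k/g},
\]
we have $Z^{\gamma g}=\cO^*\big(\e^{\gamma k}(gso)^{\gamma r}\big)$. One execution
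of line~\ref{li:count} builds a hypergraph on at most $gZ$ vertices in
$\cO^*(Z^h)$ time and counts its cliques. As $h\le\gamma g$, this takes
$\cO^*(Z^{\gamma g})$ time in total. By Lemma~\ref{le:count}, we have
$|V_j|\le Z\,Y_j$, where
\[
 Y_j=\e^{a_j/4}\big(\e\,o\,s^{1/h}\big)^{a_j-r_j}\ge1 .
\]
So there are at most $2^gY_1\cdots Y_g$ choices of blocks. The time spent on the
type, including the listing of the parts, is therefore
\begin{equation}\label{eq:time}
 \cO^*\big(Y_1\cdots Y_g\cdot Z^{\gamma g}\big)
 =\cO^*\Big(\e^{(\gamma+1/4)k}\,(gso)^{\gamma r}\,\big(\e\,o\,s^{1/h}\big)^{k-r}\Big).
\end{equation}
With $\Lambda=\max\{(gso)^\gamma,\e\,o\,s^{1/h}\}$, this is
$\cO^*\big((\e^{\gamma+1/4}\Lambda)^k\big)$, which is within the claimed bound.

Finally, suppose that all capacities are smaller than $h$. An element overloaded
by $\cS$ is then overloaded by at most $h$ sets of $\cS$, so (A1) and (A2) force
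$X=\emptyset$. We may thus skip all types with $r<k$, and the last factor of
\eqref{eq:time} disappears.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Triangles can be counted by cubing the adjacency matrix, so $(2,3,\gamma)$ is
achievable deterministically. For $\gamma\le0.8$, we have $3^\gamma<\e$ and hence
$C\le\e^{2.05}<8$.
\end{proof}

A solution can be constructed with polynomially many calls to the algorithm, as
committing to a set and lowering the capacities of its elements increases none
of the parameters. For the problem with demands, we reject if some $d_i$ exceeds
$k$ and otherwise pass to the complements.

\begin{corollary}\label{co:demands}
\scd is solvable in $\cO^*\big((8\beta(\bar s,\bar o))^k\big)$ time, where
$\bar s=\max\{n-s_{\min},1\}$ and $\bar o=\max\{m-o_{\min},1\}$.
\end{corollary}

Larger values of $h$ help when $o$ is much larger than $s$. \citet{Fis26} proved
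that for every $h\ge3$ there is an $\varepsilon_h>0$ such that, for fixed $g>h$,
the $g$-cliques of an $h$-uniform hypergraph can be counted in
$\cO(N^{(1-\varepsilon_h)g})$ time. This result lets us replace $\sqrt s$ by an
arbitrarily small power of $s$ in that range.

\begin{corollary}
For every $\delta>0$, there are constants $C$ and $\lambda$ such that instances
of \scc with $o\ge s^\lambda$ are solvable in
$\cO^*\big((C\,o\,s^\delta)^k\big)$ time.
\end{corollary}
\begin{proof}
Choose $h\ge\max\{3,1/\delta\}$, and let
$\varepsilon=\min\{\varepsilon_h,1/(h+1)\}$ and $\lambda=1/\varepsilon$. Apply
Theorem~\ref{th:general} to $(h,h+1,1-\varepsilon)$. If $o\ge s^\lambda$, then
$(so)^{1-\varepsilon}\le s\,o^{1-\varepsilon}\le o$.
\end{proof}

We remark that the term $o\sqrt s$ has a simple explanation when all capacities
are at least two. In this case one can sample and alter, as \citet{BKNS12} do for
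packing programs. Pick each set independently with probability $p=1/(o\sqrt s)$,
and discard every picked set that has an element lying in two other picked sets.
A picked set is discarded with probability at most $s\binom o2p^2\le1/2$, and the
remaining sets overload nothing. So a solution exists if $m\ge2ko\sqrt s$, and
otherwise exhaustive search takes $\cO^*((2\e\,o\sqrt s)^k)$ time. The two terms
of $\beta$ thus arise from known methods when all capacities are one and when all
are at least two, respectively. Theorem~\ref{th:main} shows that the larger of
the two terms suffices for arbitrary mixtures.

\subsection*{Allowing Multiplicities}

In the first variant from \cite{BBKL21}, a solution is a multiset of $k$ sets,
and coverage is counted with multiplicity. Making $k$ copies of every set would
multiply $o$ by $k$, so we treat the multiplicities directly.

\begin{corollary}
With multiplicities, Theorems~\ref{th:main} and~\ref{th:general} and
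Corollary~\ref{co:demands} hold after adding $4$ to the base of the running time.
\end{corollary}
\begin{proof}
In Lemma~\ref{le:shrink}, we exchange one copy of a set at a time. In a pair
$(\cS,X)$, every set of $\cS$ now carries a positive multiplicity, which is used
to decide which elements are overloaded. Components, roots, and separateness
ignore the multiplicities. The proofs of Lemmas~\ref{le:cancel}
and~\ref{le:local} are unchanged.

A type now also specifies the total multiplicity $k_j$ of each part. We require
$\sum_jk_j=k$ and $r_j\le a_j\le k_j$, and $a=\sum_ja_j$ may be less than $k$. The
encoding from Lemma~\ref{le:count} is supplemented by one of at most
$\binom{k_j}{a_j}$ vectors of multiplicities, so $Y_j$ grows by this factor. Since
$\prod_j\binom{k_j}{a_j}\le\binom ka$, the time for a type is, up to a polynomial
factor, at most
\[
 \e^{(\gamma+1/4)k}\binom ka\Lambda^a\le\big(\e^{\gamma+1/4}(\Lambda+1)\big)^k
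 \le\big(\e^{\gamma+1/4}\Lambda+4\big)^k .
\]
If all capacities are smaller than $h$, then only types with $r=a$ matter, and
$(gso)^\gamma$ can replace $\Lambda$. Passing to complements works as before.
\end{proof}

\subsection*{Allowing Prices}

In the second variant, every set has a nonnegative integer price, and the $k$
selected sets may cost at most $t$ in total. For triangles, prices can be handled
by the subdivision technique of \citet{CL09}, which \citet{VW13} extended to
counting.

\begin{corollary}
Theorem~\ref{th:main} and Corollary~\ref{co:demands} also hold with prices
encoded in binary. Theorem~\ref{th:general} holds with prices at the cost of an
additional factor $(t+1)^g$.
\end{corollary}
\begin{proof}
Order the sets by nondecreasing price. Then the exchange in
Lemma~\ref{le:shrink} never raises the price. Lemma~\ref{le:cancel} holds for each
$\cS$ individually, so it suffices to restrict \eqref{eq:sum} to families of price
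at most $t$. Give each vertex $(\cS_j,X_j)$ the price of $\cS_j$. In
line~\ref{li:count}, we then have to count the cliques of price at most $t$.
Making the price of each part a piece of the type proves the second statement.

For the first statement, we have $h=2$ and $g=3$. Sort the three blocks by price.
Pad them with isolated vertices, keeping them sorted, to a common length $L\le2Z$
that is a power of two. We recurse on \emph{boxes}, which consist of one interval
from each block. If the three largest prices of the intervals sum to at most $t$,
then we count all triangles of the box by matrix multiplication. If the three
smallest prices sum to more than $t$, then we return zero. Otherwise, we halve
the intervals and recurse on the eight resulting boxes.

At depth $d$, boxes are indexed by $[2^d]^3$. If the box $(u,v,w)$ is split, then
its largest prices sum to more than $t$. The same then holds for the smallest
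prices of $(u+i,v+i,w+i)$ for every $i\ge1$, so none of these boxes is split.
Hence at most one box per diagonal, and at most $3\cdot4^d$ boxes in total, are
split at depth $d$. As $3\gamma>2$, the time is
$\cO^*\big(\sum_d4^d(L/2^d)^{3\gamma}\big)=\cO^*(Z^{3\gamma})$, as it was without
prices.
\end{proof}

\subsection*{Lowering the Exponents Further}

We next record what better exponents would imply. Both reductions use standard
grouping arguments, and the second follows \citet{PW10}.

\begin{proposition}\label{pr:limits}
Let $f$ be any function, $\alpha>0$, and $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] Fix a rational $\lambda\ge0$. Suppose that an algorithm, given an
integer $\sigma$ and an instance of \scc with $s\le\sigma$ and
$o\le2\sigma^\lambda$, solves it in
$\cO^*\big(f(k)\,\sigma^{(1+\lambda)\alpha k}\big)$ time. Then, for infinitely many
$K$, a $K$-clique in an $N$-vertex graph can be detected in
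$\cO(N^{(\alpha+\varepsilon)K})$ time.
\item[(b)] Suppose that \scc is solvable in
$\cO^*\big(f(k)\,s^{f(k)}o^{(1-\varepsilon)k}\big)$ time. Then satisfiability of
CNF formulas with $N$ variables and $M$ clauses of arbitrary width can be decided
in $2^{(1-\varepsilon/2)N}(N+M)^{\cO(1)}$ time.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts, $k$ is a sufficiently large constant.

(a) Write $1+\lambda=b/a$ with integers $1\le a\le b$, and let $K=bk$. Divide $K$
positions into $k$ groups of size $b$. Create one set for each group and each way
of placing the vertices of a $b$-clique on its positions. Let $\cF_{p,u}$ consist
of the at most $N^{b-1}$ sets that place vertex $u$ on position $p$, and cut it
into at most $N^{a-1}$ buckets of size at most $N^{b-a}$. A bucket of $\cF_{p,u}$
\emph{conflicts} with a bucket of $\cF_{q,v}$ if $p=q$, or if $p$ and $q$ lie in
different groups and $uv$ is not an edge. In particular, every bucket conflicts
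with itself. For every unordered pair of conflicting buckets, create an element
of capacity one that lies exactly in the sets of these buckets.

Two sets intersect if and only if they belong to the same group or they place
two equal or nonadjacent vertices in different groups. So a solution exists
exactly if there is a $K$-clique. There are at most $KN^a$ buckets and every set
lies in $b$ of them. Hence $s\le\sigma:=bKN^a$ and
$o\le2N^{b-a}\le2\sigma^\lambda$. As $\sigma^{1+\lambda}=\cO(N^b)$ and the instance
has size $\cO(N^{3b})$, the total time is $\cO(N^{(\alpha+\cO(1/k))K})$.

(b) Divide the variables into $k$ groups of size at most $\lceil N/k\rceil$. Create
an element of capacity one for every group and an element of capacity $k-1$ for
every clause. For every assignment to a group, create a set containing the
element of the group and the clauses that this assignment does not satisfy.
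Solutions correspond to satisfying assignments. We have $s\le M+1$ and
$o\le m\le k2^{\lceil N/k\rceil}$, so the total time is
$2^{(1-\varepsilon+\cO(1/k))N}(N+M)^{\cO(1)}$.
\end{proof}

By part~(a), a base $(so)^\alpha$ with $\alpha<\gamma$, even for a single polynomial
relation between $s$ and $o$, would beat the exponent $\gamma$ for clique
detection. In the other direction, every faster algorithm for counting cliques of
a fixed size lowers the first term through Theorem~\ref{th:general}. For
$\gamma\ge3/4$, this term determines $\beta(s,o)$ whenever $o\le s$. As for
part~(b), the reported refutation of the Exponential Time Hypothesis concerns
clauses of bounded width and does not by itself give such an algorithm
\cite{KPSXZ26}. We do not know the best possible base when the second term of
$\beta$ is the larger one.

\section*{Application: Faster Bribery in Group Identification}

\citet{BBKL21} used their algorithm for a problem in which a set $A$ of $n$ agents
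decides which of its members are socially qualified. Each agent either qualifies
or disqualifies each agent, itself included. Let $Q^+(a)$ and $Q^-(a)$ be the sets
of agents that qualify and disqualify $a$. In this section, $s$ and $t$ denote the
quotas of the consent rule $f^{(s,t)}$ of \citet{SS03}, which are positive integers
with $s+t\le n+2$. An agent $a\in Q^+(a)$ is \emph{socially qualified} exactly if
$|Q^+(a)|\ge s$, and an agent $a\in Q^-(a)$ exactly if $|Q^-(a)|<t$.
\decprob{Constructive-$f^{(s,t)}$ Agent Bribery}{Agents $A$ with their opinions, a
target group $A^+\subseteq A$, and a budget $\ell$.}{Can all of $A^+$ be made
socially qualified by rewriting the opinions of $\ell$ or fewer agents?}

The problem goes back to \citet{ERY20}. Let $\Delta\ge1$ bound the number of members
of $A^+$ that any one agent qualifies. \citet{BBKL21} obtained the running time
$\cO^*((\Delta s)^s)$ for $t=1$, with an additional factor $(\ell+t)^\ell$ for general
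$t$. Combining their approach with Theorem~\ref{th:main} replaces the base
$\Delta s$ by $8\beta(\Delta,s)$, which is at most $8\Delta^{0.791}s$ for
$\gamma=0.791$.

\begin{theorem}
For $t=1$, \textsc{Constructive-$f^{(s,t)}$ Agent Bribery} is solvable in
$(8\beta(\Delta,s))^{\min\{\ell,s\}}\cdot n^{\cO(1)}$ time. For general $t$, the same
holds with an additional factor $(\ell+t)^\ell$.
\end{theorem}
\begin{proof}
A socially qualified agent stays so when disqualifications are turned into
qualifications. This is clear unless the agent starts to qualify itself, and then
it ends up with at least $n-t+2\ge s$ qualifications. So we may assume that bribed
agents qualify everyone, and bribing more agents never hurts.

Suppose that some $a\in A^+$ disqualifies itself and is not socially qualified.
Then a member of $Q^-(a)$ has to be bribed. If $t=1$ or $|Q^-(a)|\ge\ell+t$, then
$a$ itself has to be bribed. Otherwise, we branch over the fewer than $\ell+t$
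members of $Q^-(a)$. We update the opinions and the budget and repeat, abandoning
branches that exceed the budget. This gives at most one branch for $t=1$ and at
most $(\ell+t)^\ell$ branches in general.

At the end of a branch, let $U$ consist of the members of $A^+$ that are not yet
socially qualified. Each $a\in U$ qualifies itself and has $|Q^+(a)|<s$. Let $B$ be
the set of unbribed agents, and let $k$ be the minimum of $|B|$ and the remaining
budget. The case $k=0$ is trivial, and for $k\ge s$ bribing any $k$ agents of $B$
succeeds. Otherwise, bribing a $k$-subset $S\subseteq B$ leaves $a\in U$ with
$|Q^+(a)|+k-|S\cap Q^+(a)|$ qualifications. Thus the bribery succeeds exactly if
\[
 |S\cap Q^+(a)|\le c_a:=|Q^+(a)|+k-s\qquad\text{for all }a\in U .
\]
We abandon the branch if some $c_a$ is negative. What remains is an instance of
\scc with the sets $F_b=\{a\in U\mid b\in Q^+(a)\}$ for $b\in B$. Its sets have size
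at most $\Delta$, its elements occur in fewer than $s$ sets, and
$k\le\min\{\ell,s\}$. Theorem~\ref{th:main} gives the claimed time.
\end{proof}

\end{document}
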